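# THE GENERALIZED SIMPLEX THEOREM FROM A SINGLE ORDERING OF ALL BASES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig, Orden and Wolfe studied linear programs in lexicographically ordered vector variables, with a constant matrix of full row rank and a nonzero objective column. They showed that if such a program has a solution, then some basic solution exhibits either the maximum or an unbounded ray. This note obtains their theorem from one exchange step, applied to a basis that is best in an ordering of all bases, feasible or not. No artificial variables, first phase, or separate proof that a basic solution exists are needed. The same step gives finite termination and, for real programs of any rank, the duality theorem. The ingredients are classical, and the simplification lies in how they are combined.

## Background and Summary

A complete proof of the simplex theorem must reach a basic solution, and must then improve it until the maximum or an unbounded ray appears. Dantzig, Orden and Wolfe [1] made the second task easy by using vector variables and a right-hand side of full rank, an algebraic form of the perturbation of Charnes [2]. By their main theorem I mean Theorems VI, VII and VIII of [1], together with the finiteness of their procedure. They meet the first task with an augmented system. For the real problem they use a second augmentation, with auxiliary variables, a redundant equation and two phases.

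Later proofs mostly keep the two tasks apart. Dantzig's induction [3] and Bland's rule [4] replace the lexicographic order, but start from a feasible basis. Forsgren and Wright [5] move a feasible point to a vertex and then treat degeneracy by perturbation. The short arguments of Avis and Kaluzny [6], Grothmann [7] and Bartl [8] address feasibility and Farkas' lemma. The criss-cross method [9] needs no first phase, but its finiteness is proved by comparing pairs of tableaux case by case (see also the inductive proofs in [10]). Moreover, the ray it finds need not issue from a feasible basis, as Theorem VII of [1] requires.

The simplest complete proof previously known to me has two parts. One shrinks the support of a solution until it is basic. One then takes the best basic solution and applies the ratio test. The proof below dispenses with the first part. The last negative variable serves as the objective, and $x_0$ takes over when no negative variable is left. One identity and one ratio test then settle existence, optimality and unboundedness together, and also supply a certificate when there is no solution. This is the sense in which the proof is simpler. I do not claim to shorten the termination argument from a feasible start: in that special case the argument here is the one in [1].

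The rank observation (R) below comes from [1], and is proved again here. Raising negative variables while protecting the others is the idea of the composite simplex methods [11]. A rule that treats one negative variable at a time, very close to the one used here, appears in Ferguson's notes [12]. Gale [13] applied lexicographic pivoting directly to inequalities. What this note offers is the ordering (4) of all bases as a proof of the whole theorem. I have not found this arrangement in print, although it may be folklore.

## SECTION I

## THE BEST BASIS

Real row vectors of $\ell$ components are ordered lexicographically: a row is positive if its first nonzero component is positive. This order is total, and is preserved by addition and by multiplication by positive numbers.

Let $P=[P_0,P_1,\dots,P_n]$ have $m+1$ rows, and let $M$ be an $(m+1)\times\ell$ matrix **of rank $m+1$**. A *solution* is a matrix $X$, with rows $x_0,\dots,x_n$, such that

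$$PX=\sum_{j=0}^n P_jx_j=M, \tag{1}$$

$$x_j\ge 0\qquad (j=1,\dots,n). \tag{2}$$

Its *value*, which is to be maximized, is $x_0$.

A *basis* is a set $J$ of $m+1$ indices, including $0$, whose columns form a nonsingular matrix $B$. We assume **$P_0\neq0$**. This is tacit in [1], since otherwise there is no basis. For $i\in J$, let $\beta_i$ be the row of $B^{-1}$ with $\beta_iP_i=1$ and $\beta_iP_j=0$ for the other $j\in J$. Exactly one matrix $X$ satisfies (1) and vanishes outside $J$, namely

$$x_i=\beta_iM\quad(i\in J),\qquad x_j=0\quad(j\notin J). \tag{3}$$

We call it the *matrix of $J$*. It need not satisfy (2). When it does, it is a *basic solution*.

The rank of $M$ is used through the following observation.

> **(R)** *If $X$ satisfies (1) and vanishes outside a set $J$ of $m+1$ indices including $0$, then $J$ is a basis and $x_j\ne0$ for every $j\in J$.*

Indeed, $M=BV$, where $B$ consists of the columns $P_j$ and $V$ of the rows $x_j$ with $j\in J$. Both factors must therefore have rank $m+1$.

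Given a basis $J$ with matrix $X$, let $k$ be the largest index $j\ge1$ with $x_j<0$, and let $k=0$ if there is none. Thus $k\in J$, and $X$ is a solution exactly when $k=0$. Call another basis $J'$, with corresponding $X'$ and $k'$, *better* than $J$ if

$$k'<k,\qquad\text{or}\qquad k'=k\ \text{ and }\ x'_k>x_k. \tag{4}$$

This relation is transitive, and no basis is better than itself.

**Theorem I:** *Let $J$ be any basis, with $X$ and $k$ as above.*

*(a) If $\beta_kP_j\ge0$ for all $j\ge 1$, then either $k=0$ and $X$ is a maximizing solution, or $k>0$ and no solution exists.*

*Otherwise choose any $s\ge1$ with $\beta_kP_s<0$. Then one of the following holds.*

*(b) $k=0$ and $\beta_iP_s\le0$ for all $i\in J$. The matrices (6) below, for $\theta\ge0$, are solutions whose values have no upper bound.*

*(c) Exchanging $s$ for a suitable $r\in J$, $r\ne0$, gives a better basis.*

**Proof:** If $Y$ is any solution, multiplying $PY=M$ by $\beta_k$ gives

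$$x_k=y_k+\sum_{j\notin J}(\beta_kP_j)\,y_j. \tag{5}$$

Under the hypothesis of (a), it follows that $y_k\le x_k$. For $k=0$ this says that $X$ is maximizing. For $k>0$ it contradicts $x_k<0\le y_k$.

Now let $\beta_kP_s<0$, so that $s\notin J$. Define a real column $d$ by $d_s=1$, $d_i=-\beta_iP_s$ for $i\in J$, and $d_j=0$ elsewhere. Then $Pd=0$ and $d_k>0$. For every row $\theta$, equation (1) is satisfied by

$$X+d\theta,\qquad\text{whose rows are } x_j+d_j\theta. \tag{6}$$

Call the positive rows among the quotients $-x_j/d_j$ (where $j\ge1$, $d_j\neq0$) *stops*. Two kinds of index are certain to supply a stop:

- the index $k$, if $k>0$, because $x_k<0<d_k$;
- any $j\ge1$ with $x_j\ge0$ and $d_j<0$, because such a $j$ lies in $J$, so that $x_j>0$ by (R).

If there is no stop, then $k=0$, and hence $d_j\ge0$ for all $j\ge1$. So (6) is a solution for every $\theta\ge0$. Its value $x_0+d_0\theta$ exceeds any given row once the first component of $\theta$ is large enough. This is (b).

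Otherwise let $\theta=-x_r/d_r$ be the least stop, and put $X'=X+d\theta$. Since $x_r\ne0$, we have $r\in J$. The matrix $X'$ vanishes outside $J'=(J\setminus\{r\})\cup\{s\}$, so by (R) the set $J'$ is a basis with matrix $X'$. If $j\ge1$ and $x_j\ge0$, then $x'_j\ge0$. This is clear when $d_j\ge0$, and follows from $\theta\le-x_j/d_j$ when $d_j<0$. Therefore $k'\le k$. Since also $x'_k=x_k+d_k\theta>x_k$, the basis $J'$ is better than $J$. This is (c). (Q.E.D.)

There are only finitely many bases, and the main theorem follows. Theorem II below consists of Theorems VI, VII and VIII of [1].

**Theorem II:** *Let $M$ have rank $m+1$, let $P_0\ne0$, and suppose that a solution exists. Then there is a basic solution $X$, with basis $J$ and with $x_i>0$ for all $i\in J\setminus\{0\}$, that has the following properties.*

*(i) If the values of the solutions have an upper bound, then*

$$\beta_0P_j\ge0\quad(j=1,\dots,n),\qquad x_0=\beta_0M=\text{the maximum value}.$$

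*(ii) If they have none, then for some $s$*

$$\beta_0P_s<0,\qquad \beta_iP_s\le0\quad(i\in J),$$

*and the matrices (6), for $\theta\ge0$, are solutions with unbounded values.*

**Theorem III:** *Let $M$ have rank $m+1$. Starting from any basis, and with any choices of $s$, repetition of the exchange (c) ends in case (a) or (b) after fewer than $\binom nm$ exchanges.*

**Proofs:** If a solution exists, then (1) shows that $P$ has rank $m+1$, so $P_0$ extends to a basis. Take a basis such that no basis is better. Case (c) of Theorem I cannot occur, and neither can case (a) with $k>0$. Thus $k=0$ and $X$ is a basic solution, with $x_i>0$ for $i\in J\setminus\{0\}$ by (R). Case (a) occurs only if the values are bounded, and case (b) only if they are not. This proves Theorem II.

Each exchange produces a better basis, so none of the at most $\binom nm$ bases recurs. This proves Theorem III. (Q.E.D.)

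Once $k=0$ it remains $0$, and the stops are the rows $x_i/(\beta_iP_s)$ with $i\in J\setminus\{0\}$ and $\beta_iP_s>0$. The exchange is then exactly rule (16) of [1], so Theorem III includes the finiteness of the generalized simplex method. The index $r$ is unique, since a tie would give $X'$ a zero row within $J'$, contrary to (R). The preliminary Theorems I–V of [1] are the case $k=0$ of Theorem I and identity (5).

## SECTION II

## THE PROBLEM IN REAL VARIABLES

Consider now the problem of maximizing $x_0$ over real columns $x$ with

$$Px=b,\qquad x_j\ge0\quad(j=1,\dots,n). \tag{7}$$

To minimize a linear form $\sum_{j\ge1} a_{0j}x_j$, one takes $x_0+\sum_{j\ge1} a_{0j}x_j=0$ as one of the equations. Because Theorem III allows any starting basis, we need neither a sign condition on $b$ nor the auxiliary system that is the subject of Theorems IX and X of [1].

**Theorem IV:** *Let $P$ be a real matrix of any rank with $P_0\ne0$, and let $b$ be any column. Gaussian elimination followed by finitely many exchanges produces one of the following.*

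*(A) A solution $x$ of (7) and a row $\pi$ with $\pi P_0=1$, $\pi P_j\ge0$ for $j\ge1$, and $x_0=\pi b$. Then $x$ is maximizing.*

*(B) A solution $x$ of (7) and a column $d$ with $Pd=0$, $d_0>0$, and $d_j\ge0$ for $j\ge1$. Then the values are unbounded.*

*(C) A row $\pi$ with $\pi P_0=0$, $\pi P_j\ge0$ for $j\ge1$, and $\pi b<0$. Then (7) has no solution.*

*In (A) and (B), $x$ vanishes outside a set of linearly independent columns that includes $P_0$.*

**Proof:** For $\pi$ as in (A) or (C), every solution $y$ of (7) satisfies $(\pi P_0)y_0\le\pi b$. This gives the conclusions stated in those two cases. In (B), use the solutions $x+td$ with $t\ge0$.

If the equations $Px=b$ are inconsistent, elimination yields $\pi$ with $\pi P=0$ and $\pi b<0$, which is (C). Otherwise delete redundant equations, giving them the multiplier zero in $\pi$. This changes neither the solutions nor the kernel of $P$, so $P_0$ remains nonzero. We may thus suppose that $P$ has $m+1$ independent rows.

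Choose any basis, let $B_0$ be its matrix of columns, and put

$$M=[\,b,\;B_0\,]. \tag{8}$$

This matrix has rank $m+1$. Carry out the exchanges of Theorem III, and let $x$ be the first column of the final $X$.

If $k=0$, then $x$ satisfies (7), because a nonnegative row has a nonnegative first component. It also vanishes outside the final basis. Case (a) gives (A) with $\pi=\beta_0$, and case (b) gives (B).

If $k>0$, we are in case (a). Put $\pi=\beta_k$, so that $\pi P_0=0$ and $\pi P_j\ge0$ for all $j$. Every component of $\pi B_0$ is then nonnegative, while the row $(\pi b,\ \pi B_0)=\beta_kM$ is lexicographically negative. Hence $\pi b<0$, which is (C). (Q.E.D.)

Alternative (A) is the duality theorem, and (C) is the certificate in Farkas' lemma. If the equations are first multiplied by $B_0^{-1}$, then (8) takes the form $[\,b,\ I\,]$. The added components of the basic variables are then just the rows of $B^{-1}$, so the computational economy noted in [1] is retained.
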